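# Revisited Linear Regions and the Bending Energy of Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear regions of a ReLU network are convex, so a flat data set meets each of them in at most one piece. A curved data manifold can leave a region and enter it again. We count these revisits for Gaussian networks of any fixed depth and large width $n$. On an $m$-dimensional manifold their expected number is asymptotic to $n^{m-2}$ times an explicit bending energy. On a surface it converges to a finite limit, which for normalized data is determined by the Willmore energy, the area and the Euler characteristic. We also obtain a two-term formula for the expected number of linear regions that normalized data meet. Scalar curvature increases this number and mean curvature decreases it.

## 1 Introduction

A ReLU network divides its input space into regions on which it is affine, and the number of regions is a standard measure of expressivity [Montúfar et al., 2014]. At initialization this number is far below its worst case [Hanin and Rolnick, 2019a,b].

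Tiwari and Konidaris [2022] asked how this picture changes when the data lie on a submanifold $M$. They bounded the density of region boundaries on $M$ and the distance to these boundaries. They also counted regions on curves, by locating the points where a neuron switches.

That procedure counts the *pieces* into which $M$ is cut. On flat data each piece belongs to a different region. On curved data two separate pieces can have the same activation pattern, and then the network must use the same affine function on both. We ask: **how often does a data manifold return to a linear region that it has left?** The count is identically zero for flat data, so it isolates an effect of data geometry.

We find its exact asymptotics in every dimension and at every fixed depth. For a curve it involves the elastic energy, and for a surface the Willmore energy. The same analysis gives the order at which curvature enters the number of regions, together with its sign. The earlier results known to us give bounds or leading terms, and these do not see curvature (Appendix C).

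## 2 Preliminaries and Background

### 2.1 Data Manifold and Definitions

Let $M\subset\mathbb R^d$ be a compact, connected, real-analytic submanifold without boundary, of dimension $m\ge1$. Its second fundamental form is $\mathrm{II}$, its mean curvature vector is $H=\operatorname{tr}\mathrm{II}$, and its scalar curvature is $\mathrm{Scal}=|H|^2-|\mathrm{II}|^2$. Only the last of these is intrinsic. The Willmore energy of a surface is $\mathcal W=\frac14\int_M|H|^2$.

We write $UM$ for the unit tangent bundle, with the product of volume on $M$ and surface measure on each fibre. The unit ball of $\mathbb R^k$ has volume $\omega_k$.

### 2.2 Linear Regions of Deep ReLU Networks

The network has $L$ hidden layers of widths $n_l=\nu_ln$, where the $\nu_l$ are fixed positive integers. With $\sigma$ the ReLU, the pre-activations are
$$z^1(x)=W_1x+B_1,\qquad z^{l+1}(x)=W_{l+1}\sigma(z^l(x))+B_{l+1}.$$
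All parameters are independent centered Gaussians. The entries of $W_1$ have variance $1$, those of $W_{l+1}$ have variance $2/n_l$, and the biases have variance $\beta^2>0$. Changing the variance of $W_1$ is equivalent to changing $\beta$.

By a *linear region* we mean a nonempty set on which every pre-activation has a prescribed strict sign. These open convex polyhedra are the activation regions of Hanin and Rolnick [2019b].

**Definition 2.1.** A *piece* is a connected component of $Z\cap M$, where $Z$ is a linear region. Let $\mathcal P$ be the number of pieces and $\mathcal N$ the number of regions meeting $M$. The number of *revisits* is
$$\mathcal X=\mathcal P-\mathcal N.$$
A *vertex* of a piece is a point of its closure that lies on a face of $\overline Z$ of codimension $m$. For $m\ge2$, a *lens* is a piece with exactly two vertices, and $\mathcal D$ is the number of lenses.

On a surface, a typical lens is a two-sided piece. In an affine subspace, a bounded piece has at least $m+1$ vertices.

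## 3 Revisited Regions on the Data Manifold

Let $\mu_l$ be the law of the affine function $y\mapsto b+\langle w,y\rangle$ with independent $w\sim N(0,I_d)$ and $b\sim N(0,l\beta^2)$. Let $p(b,w)$ be the density of $\mu=\sum_l\nu_l\mu_l$. For $(x,v)\in UM$ put
$$\lambda(x,v)=\int_{\mathbb R^d}|\langle w,v\rangle|\,p(-\langle w,x\rangle,w)\,dw,$$
$$Q_{x,v}(e,e')=\int_{v^\perp}\langle w,e\rangle\langle w,e'\rangle\,p(-\langle w,x\rangle,w)\,dw .$$
Complete $v$ to an orthonormal basis $v,e_2,\dots,e_m$ of $T_xM$. Let $G(x,v)$ be the Gram determinant of $\mathrm{II}(v,v),e_2,\dots,e_m$ with respect to $Q_{x,v}$.

Our three results hold under the assumptions in Appendix A. All limits are as $n\to\infty$ unless stated otherwise.

**Theorem 3.1.** *We have*
$$\lim n^{2-m}\,\mathbb E\,\mathcal X=\mathcal E(M):=\frac18\int_{UM}\frac{G(x,v)}{\lambda(x,v)^2}\in(0,\infty).$$
*For $m\ge2$, $n^{2-m}\,\mathbb E\,\mathcal D$ has the same limit.*

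Revisits therefore disappear on curves, stay of order one on surfaces, and proliferate from dimension three on. They are also as numerous as lenses, which can be recognized from the partition of $M$ without knowing any activation pattern. The proof is in Appendix E.

For normalized data the network enters through two numbers:
$$\Lambda=\frac1\pi\sum_{l=1}^L\frac{n_l}{\sqrt{1+l\beta^2}},\qquad
\theta=\frac1{\pi\Lambda}\sum_{l=1}^L\frac{n_l\,l\beta^2}{(1+l\beta^2)^{3/2}}\in(0,1).$$
The first is the asymptotic number of boundaries crossed per unit length. The second does not depend on $n$.

**Theorem 3.2.** *If $M$ lies in the unit sphere, then*
$$\mathbb E\,\mathcal X\sim\frac{\omega_m}{32}\Big(\frac\Lambda2\Big)^{m-2}\int_M\Big[\frac{3|H|^2-2\,\mathrm{Scal}}{m+2}-m(1-\theta)\Big].\tag{1}$$
*In particular, for a surface in the unit sphere,*
$$\lim\mathbb E\,\mathcal X=\frac\pi{32}\Big(3\mathcal W-2\pi\chi(M)-2(1-\theta)\operatorname{area}(M)\Big).\tag{2}$$
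*For any surface in $\mathbb R^d$ and any depth,*
$$\lim_{\beta\to\infty}\lim_{n\to\infty}\mathbb E\,\mathcal X=\frac\pi{32}\big(3\mathcal W-2\pi\chi(M)\big).\tag{3}$$

Formula (3) contains no parameter of the network. It expresses the Willmore energy through the topology of the surface and the mean of a count. The proof is in Appendix F.

Finally, we count the regions themselves.

**Theorem 3.3.** *There are numbers $\rho_n$ and $\rho_n'$, independent of $M$ and asymptotic to $\omega_m(\Lambda/2)^m$, such that for every $m$-dimensional $M$ in the unit sphere of $\mathbb R^d$,*
$$\mathbb E\,\mathcal P=\rho_n\operatorname{vol}(M)+\omega_m\Big(\frac\Lambda2\Big)^{m-2}\frac{m}{8\pi^2}\int_M\mathrm{Scal}+o(n^{m-2}),$$
$$\mathbb E\,\mathcal N=\rho_n'\operatorname{vol}(M)+\omega_m\Big(\frac\Lambda2\Big)^{m-2}\int_M\Big[\Big(\frac m{8\pi^2}+\frac1{16(m+2)}\Big)\mathrm{Scal}-\frac{3|H|^2}{32(m+2)}\Big]+o(n^{m-2}).$$

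Two manifolds of equal volume have expected counts that differ by $O(n^{m-2})$. If they are isometric, their expected numbers of pieces agree up to $o(n^{m-2})$. For large $n$, the one with smaller $\int|H|^2$ then meets more regions on average. The proof is in Appendix G.

### 3.1 Intuition for Theoretical Results

There are of order $n^m$ vertices on $M$, each lying on $m$ boundaries. These boundaries intersect in a flat of codimension $m$. If the flat is nearly tangent to $M$, it meets $M$ again nearby.

No other boundary separates the two intersection points when their distance is of order $1/n$. This requires an angle of order $|\mathrm{II}(v,v)|/n$. Intersections occur at a rate proportional to the angle, so the fraction of such vertices is of order $|\mathrm{II}(v,v)|^2/n^2$.

The two points are adjacent to $2^m$ regions. One of these regions is cut in two on $M$, and the opposite one contains the lens that fills the gap. Most of the proof consists in showing that all other ways to disconnect a region are rarer.

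## 4 Examples

**The circle.** For the unit circle, (1) gives $\mathbb E\,\mathcal X\sim\pi\theta/(4\Lambda)$. The constant can be checked by hand when $L=1$. The distance from a boundary line to the origin has density $\beta^2(1+\beta^2)^{-3/2}$ at $1$, and a line at distance $\cos\phi$ cuts off an arc of length $2\phi$. The expected number of short arcs crossed by no other line is therefore asymptotic to
$$n_1\beta^2(1+\beta^2)^{-3/2}\int_0^\infty\phi\,e^{-2\Lambda\phi}\,d\phi=\frac{\pi\theta}{4\Lambda}.$$

**The sphere.** For the unit $2$-sphere the limit (2) equals $\pi^2\theta/4$.

**Tori.** For a surface in the unit sphere, $\mathcal W\ge\operatorname{area}(M)$, with equality exactly for minimal surfaces. The limit (2) equals
$$\frac\pi{32}\Big((1+2\theta)\mathcal W+2(1-\theta)\big(\mathcal W-\operatorname{area}(M)\big)-2\pi\chi(M)\Big).$$
Marques and Neves [2014] proved that closed embedded surfaces of positive genus in $S^3$ have $\mathcal W\ge2\pi^2$. They also proved that the only minimal one of area $2\pi^2$ is the Clifford torus, up to isometry. Hence, at every depth and bias variance, the Clifford torus uniquely minimizes (2) among these surfaces. The minimum is $(1+2\theta)\pi^3/16$.

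## 5 Discussion and Conclusions

Pieces and regions are different counts, and their difference measures how the data bend in the input space. For normalized data the number of pieces is intrinsic through order $n^{m-2}$, while the number of regions is not.

Our results concern expectations at initialization, with depth and dimensions fixed. They do not cover singular data such as the tractrix of Tiwari and Konidaris [2022], whose elastic energy diverges at its cusp. We expect that $\mathcal X$ has a Poisson limit on surfaces, but we have not proved this. The effect of training is also open.

## A Assumptions

**A1.** The parameters have the Gaussian law of Section 2.2.

**A2.** The quantities $d,L,\nu_l,\beta$ and the manifold $M$ are fixed as $n\to\infty$. Constants $C,c>0$ may depend on them.

**A3.** $M$ is compact, connected, real-analytic and without boundary. Analyticity is used only in (B1) below.

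## B Additional Background on Arrangements

The *cells* of affine functions $\ell_1,\dots,\ell_K$ are the nonempty sets $Z_s=\{s_j\ell_j>0\text{ for all }j\}$, where $s\in\{\pm1\}^K$. Put
$$A(Z)=\overline Z\cap M,\qquad V_I=\{\ell_j=0\text{ for all }j\in I\}.$$
The family is *transversal* if $0$ is a regular value of $(\ell_j)_{j\in I}|_M$ for every $I$. In that case $A(Z)$ is a compact manifold with corners, and its components correspond to those of $Z\cap M$. By Sard's theorem, a random family is almost surely transversal if its constant terms have a joint density given its linear parts.

**(B1) Polynomial bounds.** For a transversal family, the number of points and the total Betti number of $M\cap V_I$ are at most $C$ when $|I|=m$, and the latter bound holds for every $I$. The total Betti numbers of the sets $A(Z)$ sum to at most $C(1+K)^m$.

Indeed, a generic linear function is Morse on every $M\cap V_I$. It has at most $C$ critical points there, by uniform finiteness for globally subanalytic families [van den Dries and Miller, 1996]. Each critical point lies in at most $2^m$ closed cells. The Morse inequalities for manifolds with corners give the claims.

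**(B2) Stability.** Suppose a compact set is defined by finitely many smooth inequalities whose active gradients are independent at every point. A $C^1$-small perturbation of the inequalities changes the set, within a fixed neighbourhood, by a homeomorphism that is close to the identity and preserves faces. This is the usual isotopy lemma; see also Guddat et al. [1986].

We also use the Mecke formula for Poisson processes [Schneider and Weil, 2008] and the Kac–Rice formula [Azaïs and Wschebor, 2009].

## C Related Work

Hanin and Rolnick [2019b] bound the expected number of regions meeting a cube, and Goujon et al. [2024] bound their density along curves. Tiwari and Konidaris [2022] bound the boundary volume on a manifold. Their geometric constant $C_M$ is the norm of an orthogonal projection, so it equals $1$ for every manifold and cannot detect bending.

The closest exact results are those of Özkan and Hirsch [2026], who work in the same regime of fixed depth and proportional widths. They find the leading term for the number of regions on an interval and for the boundary volume in a convex domain. Revisits cannot occur in either setting, and our curvature terms lie two orders below the leading term.

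Calka et al. [2018] find a scalar curvature correction for Poisson–Voronoi cells, which are defined intrinsically. We know of no earlier count of revisited cells on a manifold, even for hyperplane arrangements.

Three ideas below are borrowed. Lemma E.1 applies to whole regions a sign symmetry in the style of Wendel [1962], which Hanin and Nica [2020] used at a single input. Lemma E.4 adapts the distance-function argument for sets of positive reach [Federer, 1959]. Counting pieces by Euler characteristics follows Zaslavsky [1977].

## D Proof Sketch

We first replace the regions of the network by the cells of a hyperplane arrangement, and then replace that arrangement by a Poisson one. Next we show that, up to $o(n^{m-2})$ in mean, revisits and lenses are both in bijection with certain pairs of vertices. We count these pairs with the Kac–Rice formula. The same local analysis shows that almost all pieces are contractible, which gives Theorem 3.3.

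## E Proof of Theorem 3.1

### E.1 Reduction to Poisson hyperplanes

Let $N=\sum_l n_l$. For a mask $\delta\in\{0,1\}^N$, let $D_l$ be the diagonal matrix of its entries in layer $l$. Define vectors of affine functions by
$$\ell^1=z^1,\qquad \ell^{l+1}=W_{l+1}D_l\ell^l+B_{l+1}.$$
When $\delta$ is uniform and independent of the parameters, we call these $N$ functions the *masked arrangement*. Their constant terms are a unipotent linear image of the biases, so the arrangement is almost surely transversal.

**Lemma E.1.** *For every nonnegative measurable function $\Phi$ of open convex polyhedra, $\mathbb E\sum_Z\Phi(Z)$ has the same value for the regions of the network and for the cells of the masked arrangement.*

*Proof.* Set $\Phi(\emptyset)=0$, and let $Z_s^\delta$ be the set with signs $s$ for the mask $\delta$. By induction on the layers, the network's region with signs $s$ is $Z_s^{\delta(s)}$, where $\delta(s)_j=1_{s_j>0}$.

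Let $S_l$ be diagonal sign matrices, with $S_0=I$. The substitution $W_l\mapsto S_lW_lS_{l-1}$, $B_l\mapsto S_lB_l$ preserves the law of the parameters and sends $\ell^l$ to $S_l\ell^l$. So for fixed $\delta$ the law of $Z_s^\delta$ does not depend on $s$. Since $s\mapsto\delta(s)$ is a bijection,
$$\sum_s\mathbb E\,\Phi(Z_s^{\delta(s)})=2^{-N}\sum_\delta\sum_s\mathbb E\,\Phi(Z_s^\delta).\qquad\square$$

The *Poisson arrangement* is the Poisson process of affine functions with intensity $n\mu$.

**Lemma E.2.** *Let $x\in M$ and $0<r\le1$. In the Poisson arrangement, the probability that some closed cell meets both $B(x,r/2)$ and the complement of $B(x,r)$ is at most $Ce^{-cnr}$.*

*Proof.* By convexity such a cell meets the spheres of radii $r/2$ and $r$ about $x$. Cover each sphere by boundedly many balls of radius $r/10$ centered on it. For any two balls, one from each cover, the hyperplanes strictly separating them have $\mu$-measure at least $cr$. A union bound finishes the proof. $\square$

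**Lemma E.3.** *Let $\Phi\ge0$ vanish on cells that miss $M$. Suppose that $\Psi=\sum_Z\Phi(Z)\le C(1+K)^{2m}$ for every transversal family of $K$ functions. Then*
$$\mathbb E_{\rm masked}\Psi=(1+o(1))\,\mathbb E_{\rm Poisson}\Psi+O(n^{-2}).$$

*Proof.* Identify an affine function with its coefficient vector in $\mathbb R^{d+1}$, and let $e_0$ be the direction of the constant term. Given the earlier layers and their masks, the functions in layer $l+1$ are independent centered Gaussians with covariance
$$\Sigma_{l+1}=\frac2{n_l}\sum_{j\text{ in layer }l}\delta_j\,\ell_j\ell_j^{\mathsf T}+\beta^2e_0e_0^{\mathsf T}.$$
Let $\bar\Sigma_l=\operatorname{diag}(l\beta^2,I_d)$ be the covariance of $\mu_l$. Bernstein's inequality and induction give $\max_l\|\Sigma_l-\bar\Sigma_l\|\le n^{-1/3}$ outside an event of probability $Ce^{-cn^{1/3}}$.

Modify the model by using $\bar\Sigma_l$ whenever this bound fails. The change in $\mathbb E\Psi$ is smaller than any power of $n$. Now every function has a conditional covariance, given its predecessors, within $n^{-1/3}$ of the corresponding $\bar\Sigma_l$. The proof of Lemma E.2 applies to this model too, by successive conditioning.

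Put $r=n^{-19/20}$. Partition $M$ into polynomially many Borel sets $M_i\subset B(x_i,r)$ with $x_i\in M$, and let $B_i=B(x_i,2r)$. Assign a cell to $M_i$ if the lexicographically first point of $A(Z)$ lies in $M_i$. Let $\Psi_i$ be the sum of $\Phi$ over the cells assigned to $M_i$ whose closures lie in $B_i$. Reset $\Psi_i$ to zero if more than $n^{1/10}$ hyperplanes meet $B_i$, or if one of them has $|\ell_j|>n^{1/20}$.

Each $\Psi_i$ depends only on the functions whose hyperplanes meet $B_i$. In both models $\Psi=\sum_i\Psi_i$ outside an event of probability $O(e^{-n^c})$, by Lemma E.2 and Chernoff bounds. That event contributes $O(n^{-2})$ to the mean.

It remains to compare the laws of the local configurations that were not discarded. In the modified masked model, consider the density that exactly the functions indexed by $J$ meet $B_i$, with given coefficients. Integrating out the functions from last to first shows the following.

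- Each $j\in J$ contributes its $\mu_l$-density times $\exp(O(n^{-1/3+1/10}))$.
- Each $j\notin J$ contributes $1-\mu_l(\text{meets }B_i)+O(rn^{-1/3})$.

The second estimate holds because the two Gaussian densities differ by at most $Cn^{-1/3}e^{-c|\ell|^2}$. Sum over the choices of $J$ with given numbers of indices in each layer. The ratio to the Poisson density is
$$\exp O\big(|J|n^{-7/30}+n^{2/3}r+nr^2+|J|r+|J|^2/n\big)=1+o(1),$$
uniformly in $i$. As $\Psi_i\ge0$, the lemma follows. $\square$

The counts $\mathcal X$ and $\mathcal D$ are sums of functions of single regions, and (B1) gives the bound required in Lemma E.3. We therefore work with the Poisson arrangement until the end of Appendix E.

### E.2 Twin pairs

A *twin pair* is an unordered pair of distinct points of $M$ at which the same $m$ functions vanish, and at which each other function has the same sign. Let $\mathcal T$ be their number. A twin pair lies in the closures of exactly $2^m$ cells, which we call *adjacent* to it. It *splits* $Z$ if its points lie in different components of $A(Z)$.

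For $m\ge2$, the vertices of a lens form a twin pair. Indeed, all $m$ edges leaving one vertex must end at the other, so the same $m$ functions vanish at both.

We make two definitions.

- A cell is *regular* if $A(Z)$ is empty, or is contractible, or has two contractible components and is split by exactly one twin pair.
- A twin pair is *regular* if it splits exactly one cell and, when $m\ge2$, is the vertex set of exactly one lens.

Give an irregular twin pair weight $1$. Give an irregular cell weight equal to the total Betti number of $A(Z)$ plus the number of twin pairs in $A(Z)$. Let $Y$ be the total weight. Comparing both $\mathcal X$ and $\mathcal T$ with the number of incidences "this pair splits this cell" gives
$$|\mathcal X-\mathcal T|+1_{m\ge2}|\mathcal D-\mathcal T|+\sum_Z\big|b_0(A(Z))-\chi(A(Z))\big|\le CY.\tag{4}$$
We will show that $\mathbb EY=o(n^{m-2})$.

### E.3 Local analysis

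Put $\epsilon=1/n$. Fix $x\in M$ and an integer $R\ge2$ with $R\epsilon\le r_0$, where $r_0$ is a small constant depending on $M$. Let $B=B(x,R\epsilon)$. Near $x$, write $M$ as the graph
$$y=x+\epsilon\xi+\epsilon^2q_\epsilon(\xi),\qquad \xi\in T_xM\cong\mathbb R^m.$$
The normal vector $q_\epsilon$ vanishes to first order at $0$ and has uniformly bounded Hessian. It converges to $\frac12\mathrm{II}_x(\xi,\xi)$ in $C^2$ on bounded sets.

Write $\ell(y)=\epsilon b'+\langle w,y-x\rangle$, and split $w=a+h$ into its tangential and normal parts. We call $g=(b',a)\in\mathbb R^{m+1}$ the *row* of $\ell$. On $M$,
$$f(\xi):=\ell(y)/\epsilon=\langle g,(1,\xi)\rangle+\epsilon\langle h,q_\epsilon(\xi)\rangle .$$
The hyperplane meets $B$ when $|b'|<R|w|$. The intensity of such hyperplanes is therefore at most the Gaussian measure
$$\Pi_R=C\exp\big(-c(b'^2/R^2+|w|^2)\big)\,db'\,dw,$$
which does not depend on $n$.

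A *near-relation* is a unit vector $\alpha$ with at most $m$ nonzero entries such that
$$\Big|\sum_j\alpha_jg_j\Big|\le C_0R^2\epsilon\,\bar h,\qquad \bar h=\max_{\alpha_j\ne0}|h_j|.$$
The constant $C_0$ is chosen in Lemma E.4. If $k\le m$ functions admit a near-relation, then one row is within $CR^2\epsilon\bar h$ of the span of the other $k-1$. This span has codimension at least $m+2-k$. Hence
$$\Pi_R^{\otimes k}(\text{there is a near-relation})\le CR^C\epsilon^{m+2-k}.\tag{5}$$

**Lemma E.4.** *For a suitable $C_0$, the following hold in every transversal family.*

*(a) If $\overline{Z_s}\subset B$ and $A(Z_s)$ is nonempty and not contractible, there is a near-relation with $s_j\alpha_j\ge0$ for all $j$.*

*(b) If the functions indexed by $I$ define a twin pair in $B$, there is a near-relation supported in $I$.*

*Proof.* (a) View $A=A(Z_s)$ in the coordinates $\xi$, and fix an interior point $\xi_0$.

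Suppose that at no $\xi\in A\setminus\{\xi_0\}$ does $\xi-\xi_0$ lie in the cone generated by the active vectors $s_j\nabla f_j(\xi)$. These vectors are independent. By Farkas' lemma there is then, at each such $\xi$, a direction that strictly decreases $|\xi-\xi_0|$ and strictly increases every active $s_jf_j$. A partition of unity gives a vector field with these properties that equals $\xi_0-\xi$ near $\xi_0$. Its forward flow preserves $A$ and carries it into a small ball contained in $A$. So $A$ is contractible, contrary to assumption.

Hence, for some $\xi\ne\xi_0$, we have $\xi-\xi_0=\sum_j\alpha_j\nabla f_j(\xi)$, where the sum is over at most $m$ active indices and $s_j\alpha_j\ge0$. Put $\psi=\sum_j\alpha_jf_j$. Then $\psi(\xi)=0$ and $\psi(\xi_0)\ge0$. Taylor's formula gives
$$0\le-|\xi-\xi_0|^2+C\epsilon|\alpha|\bar h\,|\xi-\xi_0|^2,$$
so $|\alpha|^{-1}\le C\epsilon\bar h$. Thus $\psi/|\alpha|$ vanishes at $\xi$ and has gradient at most $CR\epsilon\bar h$ there. Subtracting the terms containing $q_\epsilon$ shows that $\alpha/|\alpha|$ is a near-relation.

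(b) Let $\xi,\xi'$ be the two points. Choose a unit vector $\alpha$ supported in $I$ such that $\psi=\sum_j\alpha_jf_j$ has gradient parallel to $\xi'-\xi$ at $\xi$. This imposes only $m-1$ linear conditions. Since $\psi(\xi)=\psi(\xi')=0$, Rolle's theorem gives $|\nabla\psi(\xi)|\le CR\epsilon\bar h$. Conclude as in (a). $\square$

Call a family *regular in $B$* if every cell with closure in $B$ is regular, and so is every twin pair whose adjacent cells all have closures in $B$. This depends only on the hyperplanes that meet $B$. By Lemma E.4, a family with no near-relation is regular in $B$.

**Lemma E.5.** *For fixed $x$, $R$ and $K$, the $K$-tuples that are not regular in $B$ have $\Pi_R^{\otimes K}$-measure $o(\epsilon^2)$.*

*Proof.* **Step 1: change of variables.** By (5), near-relations with fewer than $m$ nonzero entries contribute $O(\epsilon^3)$. After relabelling, we may therefore assume
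$$g_m=\bar g_m+\epsilon\zeta,\qquad \bar g_m=-\sum_{i<m}\gamma_ig_i,\qquad |\zeta|\le CR^2\max_{i\le m}|h_i|,$$
where $\zeta$ lies in the plane orthogonal to $g_1,\dots,g_{m-1}$. We have $dg_m=\epsilon^2\,d\bar g_m\,d\zeta$. After division by $\epsilon^2$, the measure in the new variables is dominated by a finite measure that does not depend on $\epsilon$. It suffices to show that almost every fixed value of the new variables gives a family that is regular in $B$ for all large $n$.

**Step 2: generic conditions.** Let $f_j^0$ be the affine limit of $f_j$, and put
$$\phi(\xi)=\langle\zeta,(1,\xi)\rangle+\tfrac12\Big\langle h_m+\sum_{i<m}\gamma_ih_i,\ \mathrm{II}_x(\xi,\xi)\Big\rangle .$$
For almost every value of the variables, the family is transversal for all large $n$, and the following hold.

1. The equations $f_1^0=\dots=f_{m-1}^0=0$ define a line $\Gamma$, and every $\gamma_i$ is nonzero.
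2. The only dependent set of at most $m$ limiting rows is the one indexed by $\{1,\dots,m\}$.
3. On $\Gamma$, the functions $\phi$ and $f_j^0$ for $j>m$ have only simple roots, and no two have a common root.

For the third condition, note that $\langle\zeta,(1,\cdot)\rangle|_\Gamma$ ranges over all affine functions on $\Gamma$ as $\zeta$ ranges over its plane. When $m=1$, the line $\Gamma$ is the whole tangent space.

By condition 2, for small $\epsilon$ every near-relation is supported on $\{1,\dots,m\}$ and has the signs of $\pm(\gamma_1,\dots,\gamma_{m-1},1)$. Replace $f_i$ by $\gamma_if_i$ for $i<m$, which does not change the cells. Then
$$f_1+\dots+f_m=\epsilon\phi_\epsilon,\qquad \phi_\epsilon\to\phi\ \text{ in }C^2\text{ on bounded sets}.$$
By Lemma E.4, a cell in $B$ whose first $m$ signs are not all equal has $A(Z)$ empty or contractible. Moreover, only $f_1,\dots,f_m$ can define a twin pair in $B$.

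**Step 3: the remaining cells.** Consider a cell with closure in $B$ whose first $m$ signs all equal $\pm$. Use as coordinates the orthogonal projection $\tau$ of $\xi$ onto the direction of $\Gamma$, and $u_i=f_i/\epsilon$ for $i<m$. These are bounded on $A(Z)$, since $|u_i|\le|\phi_\epsilon|$ there. On bounded sets of $(\tau,u)$ we have, in $C^1$,
$$f_m/\epsilon\to\phi(\tau)-\sum_iu_i,\qquad f_j\to f_j^0(\tau)\quad(j>m).$$
Here the limiting functions are restricted to $\Gamma$.

Choose $R'>R$ such that $\pm R'$ are not among the roots in condition 3. Adding the constraint $|\tau|\le R'$ does not change $A(Z)$. The limiting inequalities define the compact set
$$A^0=\Big\{\tau\in J,\quad \pm u_i\ge0,\quad \pm\Big(\phi(\tau)-\sum_iu_i\Big)\ge0\Big\},$$
where $J=\{|\tau|\le R':\ s_jf_j^0(\tau)\ge0\text{ for }j>m\}$ is an interval, possibly empty.

By condition 3 the active gradients are independent, so (B2) identifies $A(Z)$ with $A^0$ for small $\epsilon$. Scaling $u$ to zero is a deformation retraction of $A^0$ onto
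$$\{\tau\in J:\ \pm\phi(\tau)\ge0\}.$$

The polynomial $\phi|_\Gamma$ has degree at most two. The last set therefore has at most two components, each an interval. It has two exactly when $\phi$ has two roots in $J$ and $\pm\phi<0$ between them. In that case each component contains one root.

The common zeros of $f_1,\dots,f_m$ with $|\tau|\le R'$ correspond to the roots of $\phi$. There are at most two, and they form a twin pair exactly when no root of any $f_j^0$ with $j>m$ lies between them. Hence every cell in $B$ is regular. A twin pair whose adjacent cells lie in $B$ splits exactly one of them, namely the one whose first $m$ signs are opposite to the sign of $\phi$ between the roots.

**Step 4: lenses.** Let $m\ge2$, and consider such a twin pair. In the adjacent cell whose first $m$ signs equal the sign of $\phi$ between the roots, the part of $A^0$ over this interval is a component with exactly two vertices. This gives a lens.

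Conversely, take any lens with these vertices. For each $k\le m$ it has an edge joining them on the curve $\{f_i=0:\ i\le m,\ i\ne k\}$. This curve is an arc $C^1$-close to $\Gamma$, and $f_k=\epsilon\phi_\epsilon$ on it. So $s_k$ is the sign of $\phi$ between the roots, and the lens is the one already found. $\square$

**Proposition E.6.** $\mathbb EY=o(n^{m-2})$.

*Proof.* Let $Y_x$ be the weight of the irregular twin pairs and closed cells that meet $M\cap B(x,\epsilon)$. Then
$$Y\le C\epsilon^{-m}\int_MY_x\,dx.$$
Let $\varrho$ be the least integer $R\ge2$ such that every closed cell meeting $B(x,\epsilon)$ lies in $B(x,R\epsilon)$. Let $K_R$ be the number of hyperplanes meeting the latter ball. It is Poisson with mean $O(R)$.

The event $\{\varrho\epsilon>r_0\}$ contributes $O(e^{-cn})$ to $\mathbb EY_x$, by Lemma E.2, (B1) and Cauchy–Schwarz. On $\{\varrho=R\}$ with $R\epsilon\le r_0$, (B1) gives
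$$Y_x\le C(1+K_R)^{2m}\,1\{\text{not regular in }B(x,R\epsilon)\}.$$

For fixed $R$, the expectation of the right side is at most
$$\sum_K\frac{C(1+K)^{2m}}{K!}\,\Pi_R^{\otimes K}(\text{not regular})=o(\epsilon^2).$$
Here we used Lemma E.5 for each $K$. Dominated convergence applies because (5) bounds the measure by $K^mC_R^{K+1}\epsilon^2$.

For a bound that is summable in $R$, bound the indicator by the number of tuples of size at most $m$ that meet the ball and admit a near-relation. Apply the Mecke formula. Adding hyperplanes can only decrease $\varrho$, so (5), Lemma E.2 and Cauchy–Schwarz give
$$\mathbb E[Y_x;\varrho=R]\le CR^C\epsilon^2\,\mathbb E\big[(1+m+K_R)^{2m};\varrho\ge R\big]\le CR^Ce^{-cR}\epsilon^2 .$$
This bound is uniform in $x$. Dominated convergence in $R$ and $x$ gives $\int_M\mathbb EY_x\,dx=o(\epsilon^2)$. $\square$

### E.4 Counting twin pairs

**Proposition E.7.** $\mathbb E\,\mathcal T=(\mathcal E(M)+o(1))\,n^{m-2}$.

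*Proof.* Let $\mu[y,y']$ be the measure of the functions that separate $y$ from $y'$, and put $\hat v=(y'-y)/|y'-y|$. A function vanishes at both points exactly when $w\perp\hat v$ and $b=-\langle w,y\rangle$.

Let $J_y$ be the absolute determinant of the projections of $w_1,\dots,w_m$ onto $T_yM$. Apply the Mecke formula, and then the Kac–Rice formula to $(y,y')\mapsto(\ell_i(y),\ell_i(y'))_{i\le m}$. This gives
$$\mathbb E\,\mathcal T=\frac{n^m}{2\,m!}\iint_{M\times M}\frac{e^{-n\mu[y,y']}}{|y-y'|^m}\int_{(\hat v^\perp)^m}J_yJ_{y'}\prod_{i=1}^mp(-\langle w_i,y\rangle,w_i)\,dw_i\;dy\,dy'.$$

Since $\mu[y,y']\ge c|y-y'|$, pairs at distance bounded below contribute $O(e^{-cn})$. For close pairs write $y'=\exp_y(tv)$. Then, uniformly in $(y,v)$,
$$\hat v=v+\tfrac t2\mathrm{II}(v,v)+O(t^2),\qquad \mu[y,y']=t\lambda(y,v)+O(t^2).$$
The velocity of the geodesic at $y'$ is $v'=v+t\,\mathrm{II}(v,v)+O(t^2)$. For $w\perp\hat v$ it follows that
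$$\langle w,v\rangle=-\tfrac t2\langle w,\mathrm{II}(v,v)\rangle+O(t^2|w|),\qquad
\langle w,v'\rangle=\tfrac t2\langle w,\mathrm{II}(v,v)\rangle+O(t^2|w|).$$

Parallel transport changes $e_2,\dots,e_m$ by $O(t)$. Writing $e_1=\mathrm{II}(v,v)$, we obtain
$$J_yJ_{y'}=\frac{t^2}4\det\big(\langle w_i,e_j\rangle\big)^2+O\Big(t^3\prod_i|w_i|^2\Big).$$
Expanding the squared determinant shows that its integral over $(v^\perp)^m$ against the product density is $m!\,G(y,v)$. The inner integral is therefore $\frac{t^2}4\,m!\,(G(y,v)+o(1))$ as $t\to0$.

The polar volume element is $(1+o(1))\,t^{m-1}dt\,dv$. Substituting $t\mapsto t/n$ and using dominated convergence,
$$n^{2-m}\,\mathbb E\,\mathcal T\to\frac18\int_{UM}G\int_0^\infty te^{-\lambda t}\,dt=\mathcal E(M).\qquad\square$$

The form $Q_{x,v}$ is positive definite on $v^\perp$, and $\mathrm{II}(v,v)$ is normal to $M$. So $G(x,v)>0$ whenever $\mathrm{II}(v,v)\ne0$. A compact submanifold is not totally geodesic, and hence $\mathcal E(M)>0$.

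Inequality (4) and Propositions E.6 and E.7 prove Theorem 3.1 for the Poisson arrangement. Lemmas E.3 and E.1 transfer it to the network. $\square$

## F Proof of Theorem 3.2

Let $|x|=1$ and let $v$ be tangent to $M$, so that $v\perp x$. Layer $l$ contributes to $p(-\langle w,x\rangle,w)\,dw$ a centered Gaussian measure of mass $\nu_l/\sqrt{2\pi(1+l\beta^2)}$. Its variance is $1$ in directions orthogonal to $x$, and $l\beta^2/(1+l\beta^2)$ along $x$. Therefore $\lambda=\Lambda/n$, and on $v^\perp$
$$Q_{x,v}(e,e')=\frac\lambda2\Big(\langle e,e'\rangle-(1-\theta)\langle e,x\rangle\langle e',x\rangle\Big).$$
Since $\langle\mathrm{II}(v,v),x\rangle=-1$, we get
$$G=(\lambda/2)^m\big(|\mathrm{II}(v,v)|^2-1+\theta\big).$$

The fourth moments of the uniform measure on the sphere give
$$\int_{S^{m-1}}|\mathrm{II}(v,v)|^2\,dv=\frac{\omega_m}{m+2}\big(|H|^2+2|\mathrm{II}|^2\big)=\frac{\omega_m}{m+2}\big(3|H|^2-2\,\mathrm{Scal}\big).\tag{6}$$
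Theorem 3.1 now yields (1). For $m=2$, the Gauss–Bonnet formula $\int_M\mathrm{Scal}=4\pi\chi(M)$ yields (2).

For (3), note that when $m=2$ the ratio $G/\lambda^2$ is unchanged if $p$ is multiplied by a constant. As $\beta\to\infty$, the function $\beta\,p(-\langle w,x\rangle,w)$ increases to a constant multiple of the standard Gaussian density. For that density $Q$ is $\lambda/2$ times the Euclidean inner product. Hence $G/\lambda^2\to|\mathrm{II}(v,v)|^2/4$, uniformly on $UM$, and (6) gives (3). $\square$

## G Proof of Theorem 3.3

By Lemma E.1 we may compute $\mathbb E\,\mathcal P$ in the masked arrangement. Apply Lemma E.3 with $\Phi(Z)=|b_0(A(Z))-\chi(A(Z))|$. Together with (4) and Proposition E.6, it gives
$$\mathbb E\,\mathcal P=\mathbb E\sum_Z\chi(A(Z))+o(n^{m-2}).$$

On $M$ we have the identity
$$\sum_Z1_{A(Z)}=\prod_j\big(1_{\ell_j\ge0}+1_{\ell_j\le0}\big)=\prod_j\big(1+1_{\ell_j=0}\big).$$
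Additivity of the Euler characteristic and transversality give
$$\sum_Z\chi(A(Z))=\sum_{|I|\le m}\chi(M\cap V_I).$$
Closed manifolds of odd dimension have Euler characteristic zero, so the terms with $m-|I|$ odd vanish. By (B1), the terms with $|I|\le m-4$ contribute $O(n^{m-4})$. Two sizes remain.

**Terms with $|I|=m$.** The law of the masked arrangement is invariant under rotations of the input. Almost surely, $V_I$ meets the unit sphere in the empty set or in a round subsphere $S$ of codimension $m$.

Poincaré's formula [Howard, 1993] states that a uniformly rotated copy of $S$ meets $M$ in $c_{d,m}\operatorname{vol}(S)\operatorname{vol}(M)$ points on average. These terms therefore contribute exactly $\operatorname{vol}(M)$ times a number that does not depend on $M$.

**Terms with $|I|=m-2$.** The covariance estimate in Lemma E.3 shows that $(\ell_j)_{j\in I}$ is within $O(n^{-1/3})$ in total variation of independent functions with laws $\mu_{l(j)}$. Here $l(j)$ is the layer of neuron $j$, and the estimate is uniform in $I$. Since $\chi(M\cap V_I)$ is bounded, we may use the independent model at a total cost of $o(n^{m-2})$.

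We use the following case of the Gaussian kinematic formula [Adler and Taylor, 2007, Chapter 15]. Let $k\in\{m-2,m\}$, let $w_1,\dots,w_k$ be independent standard Gaussian vectors, and let $t\in\mathbb R^k$. Then
$$\mathbb E\,\chi\{y\in M:\langle w_i,y\rangle=t_i\text{ for all }i\}=\frac{k!\,\omega_k}{(2\pi)^{k/2}}\,\varphi_k(t)\,\mathcal L_k(M)+1_{k=m-2}\,c_m(t)\operatorname{vol}(M).$$
Here $\varphi_k$ is the standard Gaussian density, and $c_m$ is a bounded function that does not depend on $M$. The Lipschitz–Killing curvatures are
$$\mathcal L_m=\operatorname{vol}(M),\qquad \mathcal L_{m-2}=\frac1{4\pi}\int_M\mathrm{Scal}.$$

Average over the biases, using $\mathbb E\varphi_1(b)=(2\pi(1+l\beta^2))^{-1/2}$ for layer $l$, and sum over $|I|=k$. The coefficient of $\mathcal L_k$ is
$$k!\,\omega_k\sum_{|I|=k}\prod_{j\in I}\frac1{2\pi\sqrt{1+l(j)\beta^2}}\sim\omega_k(\Lambda/2)^k.$$

For $k=m-2$, the identity $\omega_{m-2}/(4\pi)=m\omega_m/(8\pi^2)$ gives the curvature term of $\mathbb E\,\mathcal P$. When $m=1$ there are no such terms, and $\mathrm{Scal}=0$. Collect all multiples of $\operatorname{vol}(M)$ into $\rho_n$. The same total variation estimate with $k=m$ shows that $\rho_n\sim\omega_m(\Lambda/2)^m$.

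Finally, $\mathcal N=\mathcal P-\mathcal X$. Subtracting (1) gives the formula for $\mathbb E\,\mathcal N$, with
$$\rho_n'=\rho_n+\frac{m\,\omega_m}{32}(1-\theta)\Big(\frac\Lambda2\Big)^{m-2}.\qquad\square$$
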